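# A short proof of the confidence bound for approximate domain optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lecchini-Visintini, Lygeros and Maciejowski bounded from below the probability that a point drawn with density proportional to $[U+\delta]^J$ is an approximate domain optimizer of $U$. Their bound holds for any measurable criterion $U$ with values in $[0,1]$ on a domain of finite positive Lebesgue measure. We give a one-paragraph proof under the same assumptions. The idea is to take a nearly best point among those that fail to be approximate domain optimizers, and to examine the set that witnesses its failure. The proof also improves the bound, and we show that the improved bound is the best possible over this class of criteria.**

## I. Introduction

Classical convergence results for simulated annealing on continuous domains are asymptotic [6]. Lecchini-Visintini, Lygeros and Maciejowski [1], [2], [3] obtained finite-time guarantees by adapting a notion of approximate solution due to Vidyasagar [4]. They accept a point if those that beat it by more than $\epsilon$ occupy at most a fraction $\alpha$ of the domain. Their main theorem [1, Theorem 2] bounds the probability that an extraction from the equilibrium distribution is acceptable in this sense. The finite-time guarantees follow by adding an estimate of the distance of the Markov chain from equilibrium.

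The proof, given in [2, Appendix A], has two parts. The first establishes a bound for an auxiliary notion of optimality, defined through an auxiliary measure. The second translates that bound back to the original notion. Here we show that a direct argument suffices, with no auxiliary measure, no second notion of optimality and no quantile. It uses only the definition and the fact that the integral of a function over a set is controlled by its pointwise bounds there. Removing the translation also removes two factors from the bound.

Section II recalls the definitions. Section III contains the theorem and its proof (Theorem 1), shows that the new bound is sharp (Proposition 2), and compares the argument with earlier ones. Section IV records the consequence for Markov chain Monte Carlo (MCMC) methods.

## II. Approximate domain optimizers

We follow the notation of [1]. The Lebesgue measure on $\mathbb{R}^n$ is $\lambda$, and logarithms are natural. Unless stated otherwise, $\epsilon,\alpha,\sigma\in(0,1)$, $\delta>0$, and $J\ge0$ is real. The following assumption is in force throughout.

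*Assumption 1:* The set $\Theta\subseteq\mathbb{R}^n$ is measurable with $0<\lambda(\Theta)<\infty$, and $U:\Theta\to[0,1]$ is measurable.

It makes no difference whether $U$ is evaluated directly or is defined as an expected value.

*Definition 1 ([1]):* The set of approximate domain optimizers with value imprecision $\epsilon$ and residual domain $\alpha$ is

$$\Theta(\epsilon,\alpha)=\big\{\hat\theta\in\Theta \;\big|\; \lambda\{\theta\in\Theta\mid U(\theta)>U(\hat\theta)+\epsilon\}\le\alpha\lambda(\Theta)\big\}.$$

The function $t\mapsto\lambda\{U>t+\epsilon\}$ is nonincreasing. Hence $\Theta(\epsilon,\alpha)$ is the inverse image of an interval under $U$, and is measurable.

The rest of this section concerns the distance of $U(\hat\theta)$ from $U^*=\sup_\Theta U$ and is not needed for the main theorem. For compact $\Theta$ and $L$-Lipschitz $U$, [1, Theorem 1] states a bound on this distance which in dimension one reads $\epsilon+L\alpha\lambda(\Theta)/2$. That statement needs a correction at the boundary of $\Theta$. Take $\Theta=[0,1]$, $U(\theta)=\theta$ and $\epsilon+\alpha<1$. Then $\hat\theta=1-\epsilon-\alpha$ belongs to $\Theta(\epsilon,\alpha)$, but $U^*-U(\hat\theta)=\epsilon+\alpha$. For convex domains, a standard shrinking argument (see [7, Section 2.1]) gives a substitute.

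*Proposition 1:* Let $\Theta$ be compact and convex with diameter $D$, and let $U$ be $L$-Lipschitz. Then every $\hat\theta\in\Theta(\epsilon,\alpha)$ satisfies $U^*-U(\hat\theta)\le\epsilon+LD\alpha^{1/n}$.

*Proof:* Otherwise there is $s\in(\alpha^{1/n},1)$ with $U^*-sLD>U(\hat\theta)+\epsilon$. Let $\theta^*$ maximize $U$. The set $\theta^*+s(\Theta-\theta^*)$ lies in $\Theta$ and has measure $s^n\lambda(\Theta)>\alpha\lambda(\Theta)$. On it, $U\ge U^*-sLD>U(\hat\theta)+\epsilon$, which contradicts Definition 1. ∎

## III. Random domain optimizers

### A. The confidence bound

Let $\pi$ be the probability distribution on $\Theta$ given by

$$\pi(d\theta)\propto[U(\theta)+\delta]^J\lambda(d\theta).$$

Inequality (2) below is the bound of [1, Theorem 2], and (1) is its improvement.

*Theorem 1:* Under Assumption 1, for all $\epsilon,\alpha\in(0,1)$, $\delta>0$ and $J\ge0$,

$$\pi(\Theta(\epsilon,\alpha))\ \ge\ \frac{1}{1+\left[1-\frac{\epsilon}{1+\delta}\right]^J\left[\frac1\alpha-1\right]}. \tag{1}$$

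In particular,

$$\pi(\Theta(\epsilon,\alpha))\ \ge\ \frac{1}{1+\left[\frac{1+\delta}{\epsilon+1+\delta}\right]^J\left[\frac1\alpha\frac{1+\delta}{\epsilon+\delta}-1\right]\frac{1+\delta}{\delta}}. \tag{2}$$

*Proof:* Let $B=\Theta\setminus\Theta(\epsilon,\alpha)$, which we may assume is nonempty, and let $b=\sup_B U$. Pick any $\hat\theta\in B$ whose value $t=U(\hat\theta)$ exceeds $b-\epsilon$, and set

$$W=\{\theta\in\Theta\mid U(\theta)>t+\epsilon\}.$$

Because $\hat\theta\in B$, we have $\lambda(W)>\alpha\lambda(\Theta)$. In particular $W$ is nonempty, so $t+\epsilon<1$. Because $t+\epsilon>b$, the set $W$ is disjoint from $B$, so $\lambda(B)\le(1-\alpha)\lambda(\Theta)$. Since $U\le b$ on $B$ and $U>t+\epsilon$ on $W$,

$$\frac{\pi(B)}{1-\pi(B)}\ \le\ \frac{\pi(B)}{\pi(W)}\ \le\ \frac{(b+\delta)^J\,\lambda(B)}{(t+\epsilon+\delta)^J\,\lambda(W)}\ \le\ \left[\frac{b+\delta}{t+\epsilon+\delta}\right]^J\left[\frac1\alpha-1\right].$$

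Now choose $\hat\theta$ so that $t\to b$. Then $b+\epsilon\le1$, and the first bracket tends to $1-\frac{\epsilon}{b+\epsilon+\delta}\le1-\frac{\epsilon}{1+\delta}$. Solving for $1-\pi(B)$ gives (1).

Inequality (2) follows, since $1-\frac{\epsilon}{1+\delta}\le1-\frac{\epsilon}{\epsilon+1+\delta}=\frac{1+\delta}{\epsilon+1+\delta}$, and both $\frac{1+\delta}{\epsilon+\delta}$ and $\frac{1+\delta}{\delta}$ are at least $1$. ∎

*Remark 1:* The versions of the theorem in [2], [3] also allow $\alpha=1$ and $\epsilon\in\{0,1\}$. If $\alpha=1$ or $\epsilon=1$, then $B$ is empty. For $\epsilon=0$, note that $\{U>U(\hat\theta)\}$ is the increasing union of the sets $\{U>U(\hat\theta)+1/m\}$. The sets $\Theta(1/m,\alpha)$ therefore decrease to $\Theta(0,\alpha)$, and (1) and (2) pass to the limit $m\to\infty$.

*Remark 2:* The offset $\delta$ is not needed for (1). The proof applies unchanged to $\delta=0$, provided that $J>0$ and $\int_\Theta U^J d\lambda>0$, so that $\pi$ is defined.

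### B. Sharpness and the choice of exponent

The short argument loses nothing in the worst case.

*Proposition 2:* Fix $\Theta$, $\epsilon$, $\alpha$, $\delta$ and $J$. The infimum of $\pi(\Theta(\epsilon,\alpha))$ over all measurable $U:\Theta\to[0,1]$ equals the right-hand side of (1).

*Proof:* Take $\epsilon'\in(\epsilon,1)$ and $\alpha'\in(\alpha,1)$. Since $\lambda$ has no atoms, there is a measurable $A\subset\Theta$ with $\lambda(A)=\alpha'\lambda(\Theta)$. Let $U=1$ on $A$ and $U=1-\epsilon'$ elsewhere. Then $\Theta(\epsilon,\alpha)=A$, and

$$\pi(A)=\frac{1}{1+\left[1-\frac{\epsilon'}{1+\delta}\right]^J\left[\frac1{\alpha'}-1\right]}.$$

Letting $\epsilon'\downarrow\epsilon$ and $\alpha'\downarrow\alpha$ shows that the infimum is at most the right-hand side of (1). Theorem 1 gives the reverse inequality. ∎

This determines exactly which exponents guarantee a prescribed confidence.

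*Corollary 1:* The inequality $\pi(\Theta(\epsilon,\alpha))\ge\sigma$ holds for every measurable $U:\Theta\to[0,1]$ if and only if

$$J\,\log\frac{1+\delta}{1+\delta-\epsilon}\ \ge\ \log\frac{\sigma}{1-\sigma}+\log\frac{1-\alpha}{\alpha}. \tag{3}$$

A sufficient condition is

$$J\ \ge\ \frac{1+\delta}{\epsilon}\left[\log\frac{\sigma}{1-\sigma}+\log\frac1\alpha\right]. \tag{4}$$

*Proof:* Condition (3) says that the right-hand side of (1) is at least $\sigma$, so the first claim follows from Proposition 2. Condition (4) implies (3) because $-\log(1-x)\ge x$ for $x=\epsilon/(1+\delta)$. ∎

For $\sigma>1/2$, [1, Corollary 1] requires a larger $J$ than (4) does. It has $1+\epsilon+\delta$ in place of $1+\delta$, and an extra term $2\log\frac{1+\delta}{\delta}$ in the bracket. That term is what makes the optimal offset in [1] strictly positive. For example, with $\epsilon=\alpha=0.01$ and $\sigma=0.99$, the optimized choice reported in [3] is $\delta=0.15$ and $J=1540$. With the same $\delta$, the least integer satisfying (3) is $J=1053$.

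### C. Related arguments

The closest earlier work is the proof in [2, Appendix A], which proceeds as follows.

1. It introduces the probability measure $\pi_\delta\propto(U+\delta)\lambda$ and a multiplicative notion of optimality with respect to $\pi_\delta$, governed by two new parameters.
2. It identifies the corresponding optimizers as a superlevel set of $U$, using a quantile of $U+\delta$ under $\pi_\delta$ and the one-sided continuity of distribution functions.
3. It converts $\pi_\delta$-measures to Lebesgue measures, at the cost of the factor $\frac{1+\delta}{\delta}$.
4. It bounds a ratio of integrals of $[U+\delta]^J$ over a sublevel set and a superlevel set.
5. It shows that the auxiliary optimizers are approximate domain optimizers, at the cost of the factor $\frac{1+\delta}{\epsilon+\delta}$, and changes parameters back to $\epsilon$ and $\alpha$.

Our proof keeps the idea of step 4, which is due to those authors, and dispenses with the other four steps. What replaces them is the choice of $\hat\theta$. Its failure to satisfy Definition 1 supplies a set $W$ of large Lebesgue measure, and its near maximality in $B$ separates $W$ from $B$.

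The comparison in step 4 also underlies the accuracy analysis of the exponential mechanism by McSherry and Talwar [5]. They consider a density proportional to $e^{\beta q}$ with respect to a probability measure $\mu$. Writing $S_t=\{q>\sup q-t\}$, they bound the probability of falling outside $S_{2t}$ by $e^{-\beta t}/\mu(S_t)$. There the comparison set is specified through the optimal value, and its measure remains in the bound. Here it is supplied by Definition 1, and we bound the odds of failure rather than its probability. This is what keeps (1) nontrivial, and sharp, when $J$ is small. No result of [2] or [5] is used in our proof.

## IV. Generation of random domain optimizers by MCMC

Theorem 1 can be inserted into the finite-time guarantees of [1] in the same way as the original bound. Let $\pi_k$ be the distribution of the $k$-th state of a Markov chain on $\Theta$, and write $\|\pi_k-\pi\|=\sup_A|\pi_k(A)-\pi(A)|$. Taking $A=\Theta(\epsilon,\alpha)$ gives the following.

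*Corollary 2:* If $J$ satisfies (3), then $\pi_k(\Theta(\epsilon,\alpha))\ge\sigma-\|\pi_k-\pi\|$.

For example, consider a deterministic criterion and the Metropolis–Hastings algorithm with target $\pi$ and a positive proposal density $g$ that does not depend on the current state. If the density of $\pi$ is at most $Mg$ everywhere, then $\|\pi_k-\pi\|\le(1-1/M)^k$ by [8, Theorem 2.1]. The confidence after $k$ steps is thus at least $\sigma-(1-1/M)^k$.

For expected value criteria, the algorithm of Müller [9] used in [1] takes $J$ to be a positive integer and performs $J$ simulations per step. A smaller $J$ therefore directly lowers the cost of each step.

## V. Concluding remarks

The confidence bound of [1] follows from one comparison, between the set of points that fail Definition 1 and the set that witnesses the failure of a nearly best such point. For measurable criteria with values in $[0,1]$, this comparison gives the exact worst-case confidence under the equilibrium distribution. Any better guarantee for that distribution must therefore use further properties of $U$. The number of steps that a chain needs to approach equilibrium is a separate question, on which we make no new claim.
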